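# Extreme learning machine for ranking: A short proof of the generalization bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Peng, Zhou, Li, and Pan (2014) bounded the expected excess risk of the ranking algorithm ELMRank using covering numbers and McDiarmid's inequality. We give a short, self-contained proof. The ranking risk is twice a variance, so ELMRank is ridge regression with a free intercept, and the bound follows by adding one sample and subtracting two normal equations. For $m$ samples and $n$ hidden nodes, the sample error improves from order $\sqrt{n\log(m/n)/m}$ to order $n/m$. Two examples show which restrictions the published statement needs.

*Keywords:* Learning theory; Ranking; Extreme learning machine; Leave-one-out; Generalization bound

## 1. Introduction

An extreme learning machine (ELM) is a network whose hidden nodes are drawn at random and whose output weights alone are trained (Huang, Zhu, & Siew, 2006). Chen et al. (2014) combined it with the least square ranking loss and called the resulting algorithm ELMRank. Their main result, Theorem 2, bounds its expected excess risk. The proof uses an error decomposition, a covering number bound, a Lipschitz estimate, McDiarmid's inequality, a union bound and the integration of a tail probability.

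Related ranking algorithms have been analyzed through uniform convergence (Rejchel, 2012; Gultekin & Paisley, 2019), uniform stability (Cortes, Mohri, & Rastogi, 2007; Agarwal & Niyogi, 2009) and on-average stability (Lei, Liu, & Ying, 2021). These analyses work with dependent pairs of samples. For ordinary regression, the leave-one-out method is more direct (Forster & Warmuth, 2002; Zhang, 2003; Mourtada & Rosasco, 2022).

We remove the pairs first and then use that method. The closest earlier results are those of Zhang and of Mourtada and Rosasco, to whom we owe the exchangeability argument and the form of Proposition 1. The connections among pairwise squared losses, variances, centering and intercepts are also known (Hu, Fan, Wu, & Zhou, 2013; Pahikkala et al., 2013; Wang, Guo, & Wu, 2023). Our contribution is to combine these ideas, with one Cauchy–Schwarz step handling the unpenalized intercept. The main points are as follows.

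- With each node bounded, as in the published statement, the theorem follows from symmetry and the normal equations. No capacity estimate, concentration inequality or stability theorem is used.
- The published proof uses a stronger hypothesis than the statement does. Under that hypothesis, a separate computation of a few lines gives the theorem with a constant depending only on the output range.
- The published statement does not restrict $n$, and some restriction is necessary. Examples show that ours cannot be removed.

Section 2 states the bound and rewrites the algorithm. Section 3 contains the proofs. Section 4 gives the examples, on which the proofs do not depend, and Section 5 concludes.

## 2. ELM-based ranking

Let $\mathcal X\subset\mathbb R^d$ be compact, and let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$, $m\ge2$, be independent samples from a distribution $\rho$ on $\mathcal X\times[0,M]$. For independent $(x,y),(x',y')\sim\rho$, the expected and empirical ranking risks are

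$$\mathcal E(f)=E\big(y-y'-f(x)+f(x')\big)^2,\qquad \tilde{\mathcal E}_{\mathbf z}(f)=\frac1{m^2}\sum_{i,j=1}^m\big(y_i-y_j-f(x_i)+f(x_j)\big)^2 .$$

The hidden parameters $\alpha_1,\dots,\alpha_n$ are chosen before the data and held fixed. Write $|\cdot|$ for the Euclidean norm, and put

$$\Phi(x)=\big(\phi(\alpha_1,x),\dots,\phi(\alpha_n,x)\big)^T,\qquad K=\sup_x|\Phi(x)|.$$

The hypothesis space is $\mathcal M_n=\{\beta^T\Phi:\beta\in\mathbb R^n\}$, with $\|f\|_{\ell_2}=\min\{|\beta|:f=\beta^T\Phi\}$. For $\lambda>0$, ELMRank returns $f_{\mathbf z,\lambda}=\beta_{\mathbf z}^T\Phi$, where

$$\beta_{\mathbf z}=\arg\min_\beta\big\{\tilde{\mathcal E}_{\mathbf z}(\beta^T\Phi)+\lambda|\beta|^2\big\}.\tag{1}$$

Set

$$L=\inf_{f\in\mathcal M_n}\big\{\mathcal E(f)+\lambda\|f\|_{\ell_2}^2\big\},\qquad \omega=\sqrt{\frac{n(\log m-\log(n-1))}{m}} .$$

Theorem 2 of Chen et al. (2014) asserts that

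$$E_{\mathbf z}\mathcal E(f_{\mathbf z,\lambda})-\mathcal E(f^*)\le32\tilde CM\big(1+\kappa\lambda^{-1/2}\big)^2\omega+L-\mathcal E(f^*),\tag{2}$$

with $\tilde C$ independent of $m$ and $n$. Here $f^*$ minimizes $\mathcal E$ over all measurable functions, and its risk cancels from the two sides.

The number $\kappa$ has two meanings in that paper:

- **(A)** $|\phi(\alpha_i,x)|\le\kappa$ for all $i$ and $x$.
- **(B)** $|\Phi(x)|\le\kappa$ for all $x$.

Condition (A) is the stated hypothesis. It is printed without the absolute value, which is needed (Section 4.2). The stronger condition (B) is the one used in their Lemma 3, in the form $|f(x)|\le\kappa\|f\|_{\ell_2}$. We prove (2) under each condition.

Independent copies $Z,Z'$ of a random variable satisfy $E(Z-Z')^2=2\operatorname{Var}Z=2\min_cE(Z-c)^2$. Applying this to $\rho$ and to the empirical distribution gives

$$\mathcal E(f)=2\min_{c\in\mathbb R}E\big(y-c-f(x)\big)^2,\qquad \tilde{\mathcal E}_{\mathbf z}(f)=\frac2m\min_{c\in\mathbb R}\sum_{i=1}^m\big(y_i-c-f(x_i)\big)^2.\tag{3}$$

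In particular, $L\le\mathcal E(0)=2\operatorname{Var}y\le M^2/2$.

Introduce the column vectors $w=(c,\beta)$ and $v_i=(1,\Phi(x_i))$. By (1) and (3), $\beta_{\mathbf z}$ is the $\beta$-part of the minimizer $w_{\mathbf z}=(c_{\mathbf z},\beta_{\mathbf z})$ of

$$Q(w)=\sum_{i=1}^m(y_i-v_i^Tw)^2+\frac{\lambda m}2|\beta|^2 .$$

The quadratic part of $Q$ is $w^TAw=\sum_{i=1}^m(v_i^Tw)^2+\frac{\lambda m}2|\beta|^2$. It vanishes only at $w=0$, so the symmetric matrix $A$ is positive definite.

## 3. Generalization analysis

We compare the residuals at a fresh sample before and after that sample joins the training set.

**Proposition 1.** *Suppose $K<\infty$, and let $t=(1+8K^2/\lambda)/m$. Then*

$$E_{\mathbf z}\mathcal E(f_{\mathbf z,\lambda})\le(1+t)^2L .$$

**Proof.** Draw $(x_0,y_0)\sim\rho$ independently of $\mathbf z$. Let $w^+$ minimize $Q^+(w)=Q(w)+(y_0-v_0^Tw)^2$, and put

$$e=y_0-v_0^Tw_{\mathbf z},\qquad r=y_0-v_0^Tw^+ .$$

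Since $Q^+$ is symmetric in the $m+1$ samples, all $m+1$ residuals of $w^+$ have the same distribution as $r$. Together with (3), this gives

$$E_{\mathbf z}\mathcal E(f_{\mathbf z,\lambda})\le2Ee^2,\qquad 2Er^2\le\frac{2EQ^+(w^+)}{m+1}\le\inf_w\frac{2EQ^+(w)}{m+1}\le L .$$

It remains to show that $|e|\le(1+t)|r|$. The normal equations are

$$Aw_{\mathbf z}=\sum_{i=1}^my_iv_i,\qquad Aw^+=\sum_{i=1}^my_iv_i+rv_0 .$$

Hence $w^+-w_{\mathbf z}=rA^{-1}v_0$, and so $e=(1+h)r$ with $h=v_0^TA^{-1}v_0>0$.

For any $w=(c,\beta)$, the intercept cancels in $(v_0-v_i)^Tw$, so $|v_0^Tw|\le|v_i^Tw|+2K|\beta|$. Averaging over $i$ and applying the Cauchy–Schwarz inequality, we get

$$|v_0^Tw|\le\frac1m\sum_{i=1}^m|v_i^Tw|+2K|\beta|\le\Big(\frac1m+\frac{8K^2}{\lambda m}\Big)^{1/2}(w^TAw)^{1/2}.$$

At $w=A^{-1}v_0$ this reads $h\le\sqrt{th}$. Thus $h\le t$. ∎

The generalization bound follows by substitution.

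**Theorem 1.** *Assume (A), and put $s=\kappa^2/\lambda$. For all $m$ and $n$,*

$$E_{\mathbf z}\mathcal E(f_{\mathbf z,\lambda})-L\le32M^2(1+s)\Big(1+\frac{sn}m\Big)\frac nm .\tag{4}$$

*Consequently, for any fixed $\theta\in(0,1)$, the bound (2) holds for all $2\le n\le\theta m$ with $\tilde C=M(1+s)/\sqrt{\log(1/\theta)}$. When $\lambda\ge\kappa^2n/m$, one may take $\tilde C=2M/\sqrt{\log(1/\theta)}$.*

**Proof.** By Proposition 1 and $L\le M^2/2$, the left side of (4) is at most $M^2t(1+t/2)$. Since $K^2\le n\kappa^2$, we have $t\le8(1+s)n/m$ and $1+t/2\le4(1+sn/m)$. This proves (4).

For (2), use $1+s\le(1+\sqrt s)^2$ and $n/m\le\sqrt{n/m}\le\omega/\sqrt{\log(1/\theta)}$. The remaining factor $1+sn/m$ is at most $1+s$, and it is at most $2$ when $\lambda\ge\kappa^2n/m$. ∎

The second constant covers every case in which the bound is informative. Indeed, for $\lambda<\kappa^2n/m$ it would make the first term on the right of (2) exceed $64M^2$, while the zero function has risk at most $M^2/2$.

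This completes the proof under the stated hypothesis. Under (B), the dependence of $\tilde C$ on $\theta$, $\kappa$ and $\lambda$ disappears altogether. We show this with the usual second moment estimate for an empirical covariance, familiar from kernel regression (see, e.g., Smale & Zhou, 2007).

**Theorem 2.** *Assume (B), and put $U=1+\kappa^2/\lambda$. Then*

$$E_{\mathbf z}\mathcal E(f_{\mathbf z,\lambda})-L\le12M^2U/\sqrt m .$$

*Consequently, (2) holds with $\tilde C=M$ for all $2\le n\le m$ and all $\lambda>0$.*

**Proof.** The vector $u=(y/M,\Phi(x)/\sqrt\lambda)$ satisfies $|u|^2\le U$. Thus $\xi=u-Eu$ has $E|\xi|^2\le U$ and $|\xi|^2\le4U$. Let $S=E\xi\xi^T$ and $S_{\mathbf z}=\frac1m\sum_i\xi_i\xi_i^T-\bar\xi\bar\xi^T$ be its true and empirical covariances, where $\bar\xi=\frac1m\sum_i\xi_i$. By independence, in the Frobenius norm,

$$E\|S-S_{\mathbf z}\|_F\le\sqrt{E|\xi|^4/m}+E|\xi|^2/m\le3U/\sqrt m .$$

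Write $y-f_{\mathbf z,\lambda}(x)=a^Tu$ with $a=(M,-\sqrt\lambda\,\beta_{\mathbf z})$. Comparison with $\beta=0$ in (1) gives $|a|^2\le2M^2$. Hence, by (3),

$$\mathcal E(f_{\mathbf z,\lambda})-\tilde{\mathcal E}_{\mathbf z}(f_{\mathbf z,\lambda})=2a^T(S-S_{\mathbf z})a\le4M^2\|S-S_{\mathbf z}\|_F .$$

Since $E_{\mathbf z}\tilde{\mathcal E}_{\mathbf z}(f)\le\mathcal E(f)$ for each fixed $f$, (1) also gives $E_{\mathbf z}\tilde{\mathcal E}_{\mathbf z}(f_{\mathbf z,\lambda})\le L$. Taking expectations proves the first claim. The second follows from $m\omega^2\ge n\log\frac n{n-1}\ge1$. ∎

None of the constants depends on the hidden parameters, so both theorems can also be averaged over them.

## 4. Examples

The quantity $\omega$ is defined only for $2\le n\le m+1$. We now show that the further restrictions in Theorems 1 and 2 are necessary.

Let $\mathcal X$ be the Cantor set with its uniform measure. The digits of $x$ give independent uniform signs $\epsilon_1(x),\epsilon_2(x),\dots$, each continuous in $x$. Take $y=1+\epsilon_1(x)$ and $M=2$.

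Each node will be a finite product of distinct signs, and no node will equal $\epsilon_1$. There are countably many such products, so a single function $\phi$ with uniformly distributed $\alpha$ can produce each with positive probability. Condition (A) holds with $\kappa=1$. Every $f\in\mathcal M_n$ is uncorrelated with $y$, so $\mathcal E(f)=2+2\operatorname{Var}f$ and $L=2$.

### 4.1. The number of hidden nodes

Take $\Phi=(\epsilon_2,\dots,\epsilon_{n+1})^T$, $\lambda=2$ and $n\le m+1$. Let $\bar\Phi$ and $T$ be the empirical mean and covariance of $\Phi$. Then

$$\beta_{\mathbf z}=(I+T)^{-1}\frac1m\sum_{i=1}^m\epsilon_1(x_i)\big(\Phi(x_i)-\bar\Phi\big).$$

Averaging first over the signs $\epsilon_1(x_i)$ gives $E|\beta_{\mathbf z}|^2=\frac1mE\operatorname{tr}[T(I+T)^{-2}]$.

We have $E\operatorname{tr}T=n(1-1/m)\ge n/2$. Since $0\preceq T\preceq\frac1m\sum_i\Phi(x_i)\Phi(x_i)^T$, we also have $E\operatorname{tr}T^2\le n+n(n-1)/m\le2n$. By convexity, the tangent at $\tau=3$ gives $(1+\tau)^{-2}\ge(5-\tau)/32$ for $\tau\ge0$. Therefore

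$$E_{\mathbf z}\mathcal E(f_{\mathbf z,\lambda})-L=2E|\beta_{\mathbf z}|^2\ge\frac{5E\operatorname{tr}T-E\operatorname{tr}T^2}{16m}\ge\frac n{32m}.$$

So the order $n/m$ in (4) is sharp. Moreover, $\omega\to0$ whenever $m\to\infty$ and $n/m\to1$. Under (A), the bound (2) therefore fails along every such sequence, and a restriction $n\le\theta m$ is necessary. At $n=m+1$ we have $\omega=0$, so (2) fails for every $\kappa$, and hence under (B) as well.

### 4.2. The regularization parameter

Under (A), no constant independent of $\lambda$ works for all $\lambda>0$, even when $n\le\theta m$. We use the coupon collector problem, as Vaškevičius and Zhivotovskiy (2023) did for constrained least squares.

The first $k$ signs divide $\mathcal X$ into $N=2^k$ cells. For large $N$, set

$$m=\lceil N\log N\rceil,\qquad q=\lfloor\theta m/N\rfloor,\qquad\lambda=\frac q{16N}.$$

As nodes, take $q$ copies of each of the $N-1$ products of these signs other than $\epsilon_1$, including the empty product. Then $n\le\theta m$. The space $\mathcal M_n$ consists of the functions that are constant on cells and orthogonal to $\epsilon_1$, and $\|f\|_{\ell_2}^2=Ef^2/q$.

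Let $m_j$ count the samples in cell $j$. The number of empty cells converges in law to a Poisson variable of mean $1$ (Feller, 1968, Section IV.2). Also, $E(m_j+1)^{-1}\le N/m$, so $E\sum_{m_j>0}1/m_j\le2N^2/m$. Since $\exp(-1)-1/4>1/10$, Markov's inequality shows that, for large $N$, with probability at least $1/10$ exactly one cell $J$ is empty and $\sum_{j\ne J}1/m_j\le8N^2/m$.

On this event, $g=\epsilon_1(1-N\mathbf 1_J)$ lies in $\mathcal M_n$, has zero empirical risk, and satisfies $\lambda\|g\|_{\ell_2}^2\le1/16$. Let $b_j$ be the value of the residual $b=y-c_{\mathbf z}-f_{\mathbf z,\lambda}$ on cell $j$. Comparison with $g$ gives $\sum_jm_jb_j^2\le m/32$. The Cauchy–Schwarz inequality then gives $\sum_{j\ne J}|b_j|\le N/2$.

On the other hand, $\int\epsilon_1b\,d\rho=1$ forces $\sum_j|b_j|\ge N$. Thus $|b_J|\ge N/2\ge\sum_{j\ne J}|b_j|$, and

$$\mathcal E(f_{\mathbf z,\lambda})=2\operatorname{Var}b\ge2\Big(\frac{b_J^2}N-\frac{4b_J^2}{N^2}\Big)\ge\frac{N-4}2 .$$

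The expected risk is therefore at least $(N-4)/20$. Since $\omega^2\le2$, the first term on the right of (2) is $O(\tilde CN/\log N)$. Hence $\tilde C$ must grow at least like $\log N$, which has the order of $\log(1/\lambda)$.

Finally, replace each node $\phi$ by $\lambda^{-1/2}(\phi-1)$ and set the regularization parameter to $1$. The risk of the output and the value of $L$ are unchanged, and all the new nodes are at most $1$. The right side of (2) now stays bounded while the left side does not. So the absolute value in (A) cannot be dropped.

## 5. Conclusion

Once the ranking risk is written as a variance, the generalization bound for ELMRank reduces to the identity $e=(1+h)r$ and the estimate $h\le t$. This proves the bound for individually bounded nodes and gives the sharp order $n/m$. The reduction is specific to the squared loss and, like the original theorem, concerns the expected risk.
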